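# Sharp Frugality Bounds for Online Crowdsourcing with Bounded Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcer must buy $L$ tasks before a deadline from users who arrive at random times. Adapting the benchmark of Zhao, Ma and Liu, we call a mechanism $\alpha$-frugal if its expected payment is at most the offline cost of $\alpha L$ tasks. We assume that unit costs lie in a known range $[1,R]$, that each user offers at most $\tau\le L$ tasks, and that tasks left at the deadline cost $R$ each. Arrival times are independent and uniform over an even number of time steps. With $\rho=(\tau/L)\log_4R$, we prove that the optimal frugality ratio is $\rho\pm O(\log(2+\rho))$. The logarithmic term is necessary when $L\ge6\tau$. Hence constant frugality is attainable exactly when $\log R=O(L/\tau)$. The lower bound holds even for honest users who leave immediately. The matching mechanism is deterministic, cost-truthful and time-truthful, and allows heterogeneous users with arbitrary departure times.

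## I. Introduction

In mobile crowd sensing, a crowdsourcer pays smartphone users to perform sensing tasks. Users come and go, so each offer must be accepted or declined before later offers are known. When a fixed number $L$ of tasks is required, the natural goal is to pay as little as possible.

Zhao, Ma and Liu [1] measure this goal by *realistic frugality*: the payment for $L$ tasks should not exceed the minimum offline cost of $\alpha L$ tasks. They design truthful mechanisms that learn a bid threshold from earlier users. They report $\alpha=2$ for i.i.d. users, and $\alpha=8$, with constant probability, for randomly ordered users of small capacity.

We ask how small $\alpha$ can be when all tasks must be completed and the payment is bounded in expectation. Rare arrival orders now matter, because they can be very expensive. Let unit costs lie in $[1,R]$, let each user offer at most $\tau\le L$ tasks, and let leftover tasks cost $R$ each. In the random arrival model of Section II, the answer is governed by

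$$\rho=\frac{\tau}{L}\log_4R .$$

**Table I. Bounds on the frugality ratio proved in this paper.**

| User model | Lower bound | Upper bound |
|---|---|---|
| Secretary | $\rho-O(\log(2+\rho))$ | $\rho+O(\log(2+\rho))$ |
| Secretary, $L\ge6\tau$, $\rho\ge8$ | $\rho+\frac1{16}\log_4\rho-4$ | $\rho+O(\log\rho)$ |
| I.i.d., Poisson arrivals, $\tau=1$ | $\rho/34$ | $\rho+O(\log(2+\rho))$ |

Thus the constant-probability guarantee of [1] cannot be turned into a bound on the expected payment that is independent of the cost range. The leading constant is exact in the secretary model as $\rho\to\infty$. For a single task, a truthful buyer can match the total cost of the $m$ cheapest users when $m$ is about $\log_4R$, and no online buyer can do so for substantially smaller $m$.

The lower bound presents the crowdsourcer with $m$ moderately priced users in the first half of the campaign. Accepting is a mistake if $m$ cheap users are all late. Declining is a mistake if all moderate users were early. Each event has probability about $2^{-m}$, and together they produce the factor $4^m$.

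The main work is to show that more cost levels, more time steps and strategic behavior make the problem no harder, to first order. Our mechanism, *Surprise-OMG*, multiplies each rejected bid by a measure of how unlikely the observed arrivals would be if that bid were among the cheapest. It uses the smallest product as its threshold. We show that the mechanism can fall short only when the arrivals are unlikely enough to justify paying $R$.

Section II gives the model. Section III proves the lower bounds, and Section IV presents the mechanism. Section V discusses related work, and Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

The crowdsourcer needs $L$ tasks within time steps $1,\dots,T$, where $T$ is even. User $i\in\{1,\dots,n\}$ has an arrival time $a_i$, a departure time $d_i\in\{a_i,\dots,T\}$, a capacity $\tau_i\in\{1,\dots,\tau\}$ and a unit cost $c_i\in[1,R]$. The crowdsourcer knows $L,T,R$ and $\tau\le L$, but not $n$. At each step it sees the reports of all users who have arrived, and may irrevocably allocate tasks to those present.

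The crowdsourcer can never be sure that another user will come. We therefore let it buy any tasks left after step $T$ from a *backup* supplier at price $R$. This option only strengthens our lower bounds. We write $\ell=L/\tau\ge1$, so that $\rho=(\log_4R)/\ell$, and $x^+=\max\{x,0\}$.

### B. User Model

In the **secretary model**, an adversary fixes $n$, the capacities and the costs. The arrival times are then independent and uniform on $\{1,\dots,T\}$. This is our model unless stated otherwise.

In the **zero arrival-departure interval model**, $d_i=a_i$. In the **general interval model**, the adversary chooses the departure times after seeing all arrival times.

### C. Online Auction

As in [1], capacities cannot be misreported. User $i$ reports a bid $b_i\in[1,R]$ and an interval $[\hat a_i,\hat d_i]\subseteq[a_i,d_i]$. By step $\hat d_i$ it receives $f_i\le\tau_i$ tasks and a total payment $P_i$. Its utility is $P_i-f_ic_i$.

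### D. Design Objective

A mechanism is *individually rational* if a truthful user never has negative utility. It is *truthful* if reporting the true cost and interval is a dominant strategy. It satisfies *consumer sovereignty* if a sufficiently low bid wins unless the tasks run out before the bidder's turn.

Let $P$ be the total payment, including the backup. Let $\mathrm{OPT}(x)$ be the cost of the $x$ cheapest tasks, with the backup available and with linear interpolation between integers.

**Definition 1.** For $\alpha\ge1$, a mechanism is *$\alpha$-frugal* if $\mathbb E[P]\le\mathrm{OPT}(\alpha L)$ on every instance under truthful reports.

A mechanism that always pays at most $\mathrm{OPT}(\alpha L)$ is $\alpha$-frugal, so the lower bounds cover that requirement too.

## III. Lower Bounds under Zero Arrival-departure Interval Model

The mechanisms in this section may be randomized and need not be truthful. We use only individual rationality.

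### A. Secretary Model

**Lemma 1.** *Suppose an individually rational mechanism is $\alpha$-frugal, possibly using knowledge of $n$. Put $m=\lceil\alpha\ell\rceil$ and $j=\lfloor\ell/2\rfloor$. Then*

$$R\le256\,\alpha^2\sqrt m\;4^m\Big/\binom mj. \tag{1}$$

*Proof.* Let $x=32\alpha\sqrt m\,2^m$ and suppose (1) fails. Then $R>8\alpha x2^m/\binom mj\ge x$. Call a user *cheap*, *moderate* or *expensive* if its cost is $1$, $x$ or $R$, respectively. Consider two instances with $n$ users of capacity $\tau$, with costs assigned to indices uniformly at random.

- Instance A has $m$ cheap users and $2(m-j)$ moderate users. The rest are expensive, and $\mathrm{OPT}(\alpha L)=\alpha L$.
- Instance B has $m$ moderate users. The rest are expensive, and $\mathrm{OPT}(\alpha L)=\alpha Lx$.

Let $E$ be the event that the first $T/2$ steps contain no cheap user and exactly $m-j$ moderate users. Since $\binom{2k}k\ge4^k/(2\sqrt k)$ for $k\ge1$,

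$$\Pr\nolimits_A[E]\ge\frac{2^{-m}}{2\sqrt m},\qquad \Pr\nolimits_B[E]=\binom mj2^{-m}.$$

Let $F$ be the event that at least $L/4$ tasks are allocated in these steps. In instance A, the payment on $E\cap F$ is at least $xL/4$. Frugality gives

$$\Pr\nolimits_A[F\mid E]\le\frac{4\alpha}{x\Pr_A[E]}\le\frac14 .$$

In instance B, on $E\setminus F$, the late moderate users supply at most $j\tau\le L/2$ tasks. So at least $L/4$ tasks cost $R$ each, and

$$1-\Pr\nolimits_B[F\mid E]\le\frac{4\alpha x}{R\Pr_B[E]}<\frac12 .$$

Given $E$ and the number of early expensive users, the first $T/2$ steps have the same distribution in both instances. That number is independent of $E$. It has law $\mathrm{Bin}(n-3m+2j,\frac12)$ in A and $\mathrm{Bin}(n-m,\frac12)$ in B. The total variation distance between these laws tends to zero as $n\to\infty$. Hence $\Pr_A[F\mid E]-\Pr_B[F\mid E]\to0$, a contradiction. ∎

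**Theorem 1.** *Every individually rational $\alpha$-frugal mechanism, even one that knows $n$, satisfies*

$$\alpha\ge\rho-\tfrac52\log_4(2+2\rho)-4 .$$

*If $L\ge6\tau$ and $\rho\ge8$, then $\alpha\ge\rho+\frac1{16}\log_4\rho-4$.*

*Proof.* We have $m\le\alpha\ell+1\le2\alpha\ell$ and $\binom mj\ge(2\alpha)^j$. So (1) gives $R\le256\sqrt\ell\,(2\alpha)^{5/2-j}4^{\alpha\ell}$. Since $\log_4(256\sqrt\ell)\le4\ell$,

$$\alpha\ge\rho-4+\frac{j-5/2}{\ell}\log_4(2\alpha).$$

The first claim follows when $\alpha\le\rho$, and is trivial otherwise. If $\ell\ge6$, then $(j-5/2)/\ell\ge(j-5/2)/(2j+2)\ge1/16$. In particular $\alpha\ge\rho-4$, so $2\alpha\ge\rho$ when $\rho\ge8$. This gives the second claim. ∎

### B. Two Relaxations

Dependence on $R$ remains under two relaxations suggested by [1]. Both propositions are proved in Appendix A.

**Proposition 1 (i.i.d. users).** *Let $\tau=1$, let $n$ be Poisson, and let the costs be i.i.d. on $[1,R]$. Suppose that for every Poisson mean and cost distribution some individually rational mechanism has $\mathbb E[P]\le\mathbb E[\mathrm{OPT}(\alpha L)]$, where $\alpha\ge1$. Then $\alpha\ge\rho/34$.*

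**Proposition 2 (completion in expectation).** *Let $\tau=1$ and $\alpha\ge1$, and remove the backup. Consider an individually rational mechanism that does not know $n$ and may allocate more or fewer than $L$ tasks. Suppose that whenever $n\ge\alpha L$, it allocates at least $L$ tasks in expectation and $\mathbb E[P]\le\mathrm{OPT}(\alpha L)$. Then $\alpha>T/4$ or $\alpha\log_4(8\alpha)\ge\rho/3$.*

## IV. Online Mechanism under General Interval Model

### A. Mechanism Design

**Parameters.** Put $\Delta=\lceil\ell\rceil+2$. For a positive integer $m$, let

$$M=m+\Delta,\qquad \gamma=\Delta\ln\frac{eM}{\Delta}+9\ln M+2 .$$

Throughout this section and Appendices B and C, $m$ is the least positive integer for which

$$m\ln4-27\gamma\ge\ln R. \tag{2}$$

We measure time by the clock $u_t=(mt/T+1)/(m+2)\in(0,1)$.

**Layouts.** Give user $i$ the weight $\tau_i/\tau\le1$. To form the *layout* of a set $S$ of users, sort them by bid, breaking ties by index. Then give them consecutive intervals of the form $(y,y']$, starting at $0$, with lengths equal to their weights. Each user *owns* the points of its interval.

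An integer $k\in\{0,\dots,m\}$ is *admissible* if it does not exceed the weight of $S$. For admissible $k\ge1$, define:

- $b(k)$, the bid of the owner of the point $k$;
- $s(k)$, the latest reported arrival, in clock time, among the owners of $(0,k]$.

Put $b(0)=1$. In all formulas, a logarithmic term with coefficient zero equals zero.

**Surprise.** Let $H(k)=k\ln\frac mk+(m-k)\ln\frac m{m-k}$. The *surprise* of an admissible $k$ at clock time $u$ is

$$
\begin{aligned}
\Lambda(k,u)={}&\max_{0\le h_1\le h_2\le k}\Big[h_1\ln\frac1{s(h_1)}+(h_2-h_1)\ln\frac1{s(h_2)}+(k-h_2)\ln\frac1{s(k)}\Big]\\
&+(m-k)\ln\frac1{1-u}-H(k),
\end{aligned}\tag{3}
$$

where $h_1,h_2$ are integers. It is nondecreasing in $u$. For $k=m$ it does not depend on $u$, and we write $\Lambda(m)$.

To interpret (3), take unit weights. Suppose that, among the $m$ cheapest users overall, only the $k$ cheapest members of $S$ have arrived. The first line measures how early these $k$ users were. The next term measures how late the other $m-k$ are, and $H(k)$ accounts for the choice of which users are early.

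**Threshold.** The *sample* $S'$ consists of the users who have departed without winning. With $b$ and $\Lambda$ computed from the sample at the start of step $t$, the threshold is

$$b_t^*=\min\Big\{R,\ \min_{k\text{ admissible}}b(k)\exp\big((\Lambda(k,u_t)-\gamma)^+\big)\Big\}. \tag{4}$$

A user is *waiting* if it is present and has not won.

> **Algorithm 1: Surprise-OMG**
>
> Start with $S'=\emptyset$. At each step $t=1,\dots,T$:
>
> 1. Admit the new arrivals and compute $b_t^*$ by (4).
> 2. Scan the waiting users by increasing bid, breaking ties by index. If $b_i\le b_t^*$ and tasks remain, user $i$ wins $\tau_i$ tasks, or all remaining tasks if there are fewer.
> 3. Add the departing users who have not won to $S'$. Pay each departing winner according to (5).
>
> After step $T$, buy any remaining tasks from the backup.

Let $f_i(z)$ be the allocation that user $i$ would get by bidding $z$, with everything else unchanged. The payment is the standard one for monotone allocations [2], [3]:

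$$P_i=b_if_i(b_i)+\int_{b_i}^Rf_i(z)\,dz. \tag{5}$$

### B. Mechanism Analysis

Fix a user $i$ and the other users' reports. The *reference run* is the execution without $i$. In that run, let $L_t$ be the number of tasks remaining at the start of step $t$. Let $W_t(z)$ be the total capacity of the users waiting at step $t$ who would precede $i$ if it bid $z$. With $b_t^*$ taken from the reference run, put

$$g_t(z)=\mathbf 1\{z\le b_t^*\}\cdot\min\{\tau_i,(L_t-W_t(z))^+\}.$$

**Lemma 2.** *Surprise-OMG is individually rational and truthful.*

*Proof.* User $i$ does not affect the execution until it wins or departs. It therefore receives the first positive value of $g_t(z)$ in its reported interval, if there is one. If $g_t(z)>0$, then $L_{t+1}\le L_t-W_t(z)$, so $g_{t'}(z)\le g_t(z)$ for all $t'>t$. Hence

$$f_i(z)=\max_{\hat a_i\le t\le\hat d_i}g_t(z). \tag{6}$$

This is nonincreasing in $z$. The utility from bidding $b_i$ thus satisfies

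$$(b_i-c_i)f_i(b_i)+\int_{b_i}^Rf_i(z)\,dz\le\int_{c_i}^Rf_i(z)\,dz,$$

with equality at $b_i=c_i$. The right side is nonnegative, and by (6) it is largest for the true interval. ∎

**Lemma 3.** *Surprise-OMG satisfies consumer sovereignty. Once $m$ is computed, it uses a number of real operations, including logarithms and exponentials, that is polynomial in $n$ and $T$.*

*Proof.* Since $b_t^*\ge1$, a bid of $1$ wins unless the tasks run out first. Each threshold requires one sort and $O(n^3)$ triples $(h_1,h_2,k)$. By (6), $f_i$ is a step function whose breakpoints are among the other bids and the reference thresholds. It can be computed by replaying the reference run up to step $\hat d_i$. ∎

We turn to frugality and assume truthful reports. The next lemma bounds the surprise of every relevant sample by a single random variable.

**Lemma 4.** *Suppose the users have total weight at least $M$. Call the points of $(0,M]$ in the layout of all users* low, *and let $c^\circ$ be the cost of the owner of $M$. There is a random variable $Y>0$, determined by the arrival times, with $\mathbb E[Y]\le1$ and the following property.*

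*Let $t$ be any step, and let $S$ be any set of users who have arrived by step $t$. Suppose that the low points whose owners have arrived by step $t$ but are not in $S$ have measure at most $\ell+1$. Let $K$ be the measure of the low points owned by $S$, and put $k=\min\{m,\lfloor K\rfloor\}$. Then, in the layout of $S$,*

$$b(k)\le c^\circ\qquad\text{and}\qquad\Lambda(k,u_t)\le\gamma+\ln Y .$$

The proof is in Appendix B. The following lemma is deterministic, and it is the source of the base $4$.

**Lemma 5.** *Suppose that tasks remain after step $T$ and that the final sample has weight at least $m$. Then, in its layout,*

$$b(m)\exp\big((\Lambda(m)-\gamma)^+\big)\ge4^me^{-27\gamma}\ge R .$$

The proof is in Appendix C.

**Lemma 6.** *Surprise-OMG is $(m/\ell+6)$-frugal, and $m/\ell\le\rho+O(\log(2+\rho))$.*

*Proof.* Since $\Delta\le4\ell$, for the first claim it suffices to show that $\mathbb E[P]\le\mathrm{OPT}(M\tau+2L)$. If the total weight is below $M$, the right side is at least $2LR$, while $P\le LR$. Otherwise Lemma 4 applies. We show that the payment per task never exceeds $\bar c=c^\circ\max\{1,Y\}$.

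*Winners.* By (5), $P_i\le f_i(c_i)\sup\{z:f_i(z)>0\}$. Take $z>c^\circ$ with $f_i(z)>0$, and a step $t$ with $g_t(z)>0$. In the reference run, consider the owners of low points, other than $i$, who have arrived by step $t$ and are not in the sample. Each is an earlier winner, or is waiting with a bid at most $c^\circ<z$.

Since $L_t>W_t(z)$, all earlier winners received their full capacities, and the users under consideration have total capacity below $L$. Together with $i$, they have weight at most $\ell+1$. Lemma 4, applied to the sample of the reference run, gives $z\le b_t^*\le\bar c$.

*Backup.* If tasks remain at the end, the winners have total weight below $\ell$. Apply Lemma 4 to the final sample with $t=T$. Here $K\ge M-\ell\ge m$, so $k=m$. Lemma 5 then gives $R\le\bar c$.

Consequently $\mathbb E[P]\le Lc^\circ(1+\mathbb E[Y])\le2Lc^\circ$. Every task after the $M\tau$ cheapest costs at least $c^\circ$, so $2Lc^\circ\le\mathrm{OPT}(M\tau+2L)$.

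Finally, $\ell\le\Delta\le4\ell$ gives $\gamma=O(\ell\ln(2+m/\ell))$. Thus (2) is satisfied by $\lceil\ell(\rho+C\ln(2+\rho))\rceil$ for a sufficiently large absolute constant $C$. ∎

Lemmas 2, 3 and 6 give the upper bound.

**Theorem 2.** *In the secretary model with general intervals, costs in $[1,R]$, capacities at most $\tau\le L$ and backup price $R$, Surprise-OMG is computationally efficient, individually rational, cost-truthful and time-truthful, and satisfies consumer sovereignty. It is $(\rho+O(\log(2+\rho)))$-frugal.*

**Corollary 1.** *In this model, the optimal frugality ratio $\alpha^*$ of individually rational mechanisms satisfies*

$$|\alpha^*-\rho|=O(\log(2+\rho)),$$

*uniformly in $L,\tau,R$ and even $T$. If $L\ge6\tau$, then $\alpha^*=\rho+\Theta(\log\rho)$ as $\rho\to\infty$. Both statements hold with or without truthfulness, and for zero or general intervals.*

Conditioning on $n$ and on the costs shows that the upper bound also holds in the setting of Proposition 1. The optimal ratio there is therefore $\Theta(1+\rho)$.

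## V. Related Work

### A. Mechanism Design for Crowdsourcing

The benchmark, the interval models and the design objectives come from Zhao, Ma and Liu [1], who build on Singer and Mittal [4]. The idea of adding a user to the sample only after it departs is also from [1]. Lemma 2 follows the monotonicity approach of Myerson [2] and Archer and Tardos [3], which Hajiaghayi et al. [5] extended to arrival and departure times.

For a given budget, Anari, Goel and Nikzad [6] obtain the optimal ratio $1-1/e$ for additive utilities in large offline markets. Charalampopoulos et al. [7] give a constant-competitive online posted-price mechanism. In these problems the budget limits the loss from an unlucky order. In ours, the allowed payment depends on users who have not yet arrived.

### B. Secretary Problems and Prophet Inequalities

Gusein-Zade [8] studied how to select one of the $m$ best candidates using relative ranks. Frank and Samuels [9] showed that the optimal failure probability decays exponentially in $m$. Our mechanism uses numerical bids, and its loss depends on the size of a mistake.

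The closest quantitative results concern a single purchase with independent random costs. For i.i.d. costs in $[1,R]$, Li and Wu [10] show that the best ratio against the expected minimum is $R^{(1-1/n)^n}$, up to a logarithmic factor. They attain this bound with rising thresholds fixed in advance.

Azar and Biran [11] give the buyer several independent copies of a known instance in random order. They show that $\Theta(\log(\kappa/\epsilon))$ copies are necessary and sufficient for ratio $1+\epsilon$, where $\kappa\ge2$ is the smallest expected cost divided by the expected minimum. Their lower bound also exploits an exponentially rare order, and their upper and lower constants differ. Our setting weakens the benchmark instead of adding supply. Corollary 1 assumes no distributional knowledge, covers many tasks and strategic users, and determines the leading constant.

The proof of Lemma 4 averages likelihood ratios. This is the method of mixtures from sequential analysis [12].

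## VI. Conclusions and Future Work

For random arrivals, costs in $[1,R]$ and a backup at price $R$, the optimal frugality ratio for expected payments is $\rho=(\tau/L)\log_4R$, up to an additive $O(\log(2+\rho))$. Truthfulness, patient users and the number of time steps affect only the additive term.

The constants in that term are large and have not been optimized, so we make no claim about practical performance. We leave open its exact coefficient, and the leading constant for i.i.d. users.

## References

[1] D. Zhao, H. Ma, and L. Liu, "Frugal online incentive mechanisms for crowdsourcing tasks truthfully," arXiv:1404.2399, 2014.

[2] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, 1981.

[3] A. Archer and É. Tardos, "Truthful mechanisms for one-parameter agents," *FOCS*, 2001.

[4] Y. Singer and M. Mittal, "Pricing mechanisms for crowdsourcing markets," *WWW*, 2013.

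[5] M. T. Hajiaghayi, R. Kleinberg, M. Mahdian, and D. C. Parkes, "Online auctions with re-usable goods," *EC*, 2005.

[6] N. Anari, G. Goel, and A. Nikzad, "Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets," *FOCS*, 2014.

[7] A. Charalampopoulos, D. Fotakis, P. Patsilinakos, and T. Tolias, "A competitive posted-price mechanism for online budget-feasible auctions," arXiv:2502.18265, 2025.

[8] S. M. Gusein-Zade, "The problem of choice and the optimal stopping rule for a sequence of random trials," *Teoriya Veroyatnostei i ee Primeneniya*, 1966.

[9] A. Q. Frank and S. M. Samuels, "On an optimal stopping problem of Gusein-Zade," *Stochastic Processes and their Applications*, 1980.

[10] H. Li and X. Wu, "Minimization prophet inequality with bounded costs," arXiv:2609.06464, 2026.

[11] Y. Azar and I. Biran, "Competition complexity of min-prophet inequalities," arXiv:2611.39782, 2026.

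[12] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Annals of Mathematical Statistics*, 1970.

## Appendix

### A. Proofs of Propositions 1 and 2

In both proofs, $m=\lceil\alpha L\rceil\le2\alpha L$.

*Proof of Proposition 1.* It suffices to show that $R\le4^{17m}$. Put $x=R^{1/3}4^{-2m/3}$. We may assume $x>1$, since otherwise $R\le4^{2m}$. Let

$$\mu_1=\tfrac43\ln(4^mx),\qquad\mu_2=\tfrac43\ln(4^mR).$$

Let $n$ have mean $\mu_2$. Each user costs $1$ with probability $\mu_1/\mu_2$, and $x$ otherwise.

A Poisson variable $Z$ of mean $\mu$ satisfies $\Pr[Z<m]\le4^m\,\mathbb E[4^{-Z}]=4^me^{-3\mu/4}$. So there are fewer than $m$ users of cost $1$ with probability at most $1/x$, and fewer than $m$ users in all with probability at most $1/R$. Hence $\mathbb E[\mathrm{OPT}(m)]\le3m$.

With probability $e^{-\mu_1/2}$, no user of cost $1$ arrives in the first half. Condition on any such first half and on the decisions made during it. If a task was allocated, the payment is at least $x$. Otherwise, the second half is empty with probability $e^{-\mu_2/2}$, so the expected payment is at least $Re^{-\mu_2/2}=x$. Therefore

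$$4^m\ge3m\ge xe^{-\mu_1/2}=R^{1/9}4^{-8m/9},$$

which gives $R\le4^{17m}$. ∎

*Proof of Proposition 2.* Suppose $T\ge4\alpha$, and put $z=\lfloor T/(4\alpha)\rfloor/T\in[\frac1{8\alpha},\frac1{4\alpha}]$. Take $m$ users of cost $R$. In expectation, $mz\le L/2$ of them arrive in the last $zT$ steps. So at least $L/2$ tasks are allocated earlier in expectation.

Now add $m$ users of cost $1$. With probability $z^m$ they all arrive in the last $zT$ steps, and the earlier decisions are unchanged. Thus $z^mRL/2\le\alpha L$, which gives $R\le2\alpha(8\alpha)^m\le(8\alpha)^{3\alpha L}$. ∎

### B. Proof of Lemma 4

**Construction of $Y$.** For a low point $z$, let $a(z)$ be the arrival step of its owner. A *pattern* $\pi$ consists of integers $0\le k\le m$ and $0\le z_1\le z_2\le M$, and numbers $r_1,\dots,r_4\in\{\frac1m,\frac2m,\dots,1\}$. Since $M\ge m+3$, there are at most $(m+1)(M+1)^2m^4\le M^7$ patterns.

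Let $r(z)$ equal $r_1$ on $(0,z_1]$, $r_2$ on $(z_1,z_2]$, and $r_3$ on $(z_2,M]$. Define

$$\varphi_\pi(z)=\frac1M\Big[\Delta+k\,\frac{\mathbf 1\{a(z)\le r(z)T\}}{r(z)}+(m-k)\,\frac{\mathbf 1\{T+1-a(z)\le r_4T\}}{r_4}\Big]$$

and $Y_\pi=\exp\int_0^M\ln\varphi_\pi(z)\,dz$.

Uniform arrivals give $\mathbb E[\varphi_\pi(z)]\le1$. The low points of one user form an interval $I$ with $|I|\le1$. By Jensen's inequality,

$$\exp\int_I\ln\varphi_\pi\le1-|I|+\int_I\varphi_\pi ,$$

and the right side has expectation at most $1$. Different users arrive independently, so $\mathbb E[Y_\pi]\le1$. Let $Y$ be the average of all the $Y_\pi$. Then $\mathbb E[Y]\le1$, and $Y_\pi\le M^7Y$ for every $\pi$.

**Choice of a pattern.** Fix $S,t,K,k$ as in the lemma. Let $X$ consist of the first $k$ units of measure among the low points owned by $S$. Both layouts use the same order, so $X$ corresponds to $(0,k]$ in the layout of $S$. In particular $b(k)\le c^\circ$.

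If $k<m$, the low points whose owners arrive after step $t$ have measure at least $M-K-\ell-1\ge m-k$. Let $X'$ be a subset of them of measure $m-k$. If $k=m$, let $X'=\emptyset$.

Let $h_1,h_2$ attain the maximum in (3), and put $h_0=0$ and $h_3=k$. Complete $k$ to a pattern as follows.

- For $\nu=1,2,3$, let $r_\nu$ be the least positive multiple of $1/m$ such that the owners of the first $h_\nu$ units of $X$ arrive by time $r_\nu T$. Then $r_\nu\le(1+2/m)\,s(h_\nu)$ whenever $h_\nu\ge1$.
- Let $r_4$ be the least positive multiple of $1/m$ that is at least $1-t/T$. Then $r_4\le(1+2/m)(1-u_t)$.
- For $\nu=1,2$, let $\zeta_\nu\ge0$ be the least number with $|X\cap(0,\zeta_\nu]|=h_\nu$, and put $z_\nu=\lfloor\zeta_\nu\rfloor$.

**The estimate.** We have $\varphi_\pi(z)\ge k/(Mr(z))$ on $X$, and $\varphi_\pi(z)\ge(m-k)/(Mr_4)$ on $X'$. The remaining low points have measure $\Delta$, and there $\varphi_\pi\ge\Delta/M$. Using $m\ln(M/m)\le\Delta$, we obtain

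$$\ln Y_\pi\ge\int_X\ln\frac1{r(z)}\,dz+(m-k)\ln\frac1{r_4}-H(k)-\Delta\ln\frac{eM}\Delta .$$

Rounding $\zeta_1$ and $\zeta_2$ affects a set of measure at most $2$, and $0\le\ln(1/r(z))\le\ln m$. The integral is therefore at least

$$\sum_{\nu=1}^3(h_\nu-h_{\nu-1})\ln\frac1{r_\nu}-2\ln m .$$

Passing from $r_1,\dots,r_4$ to the clock times in (3) loses at most $m\ln(1+2/m)\le2$. Hence

$$\Lambda(k,u_t)\le\ln Y_\pi+\Delta\ln\frac{eM}\Delta+2\ln m+2\le\ln Y+\gamma .\qquad∎$$

### C. Proof of Lemma 5

Here $b$, $s$ and $\Lambda$ refer to the final sample.

**Step 1: a chain of rejections.** We claim that for every $k\in\{1,\dots,m\}$ there is an integer $0\le k'<k$ with

$$\ln b(k)\ge\ln b(k')+\big(\Lambda(k',s(k))-\gamma\big)^+. \tag{7}$$

Let $t$ be the latest departure among the owners of $(0,k]$. Let $i$ be the first of these owners, in layout order, that departs at $t$. Then $u_t\ge s(k)$ and $b(k)\ge b_i$. All users preceding $i$ in the final layout departed before $t$. They therefore also form an initial segment of the layout used at step $t$.

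User $i$ lost although tasks remained, so $b_t^*<b_i\le R$. Thus the minimum in (4) is attained by some admissible $k'$. If $k'\ge1$, the owner of $k'$ in the layout at step $t$ bids at most $b_t^*<b_i$, so it lies in the common initial segment. In either case $k'<k$, and the quantities in (4) for $k'$ agree with those of the final sample. Since $\Lambda(k',u)$ is nondecreasing in $u$, (7) follows.

Iterating (7) gives a chain $0=k_0<k_1<\dots<k_N=m$. Put $s_j=s(k_j)$ for $1\le j\le N$, with $s_0=0$ and $s_{N+1}=1$. This sequence is nondecreasing. Put $G_j=\Lambda(k_j,s_{j+1})$ for $j<N$, and $G_N=\Lambda(m)$. By (7), it remains to prove that

$$\sum_{j=0}^N(G_j-\gamma)^+\ge m\ln4-27\gamma. \tag{8}$$

The chain may be long, so we cannot afford to lose $\gamma$ at every link.

**Step 2: the constant $\ln4$.** For $0\le j\le N$, define

$$x_j=k_j\ln\frac{s_{j+1}}{s_j},\qquad y_j=(m-k_j)\ln\frac{1-s_j}{1-s_{j+1}},\qquad v_j=\int_{s_j}^{s_{j+1}}\frac{m\,du}{\max\{u,1-u\}} .$$

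Here $x_0=y_N=0$, and we set $x_{-1}=0$. Then

$$x_j+y_j=\int_{s_j}^{s_{j+1}}\Big(\frac{k_j}u+\frac{m-k_j}{1-u}\Big)du\ge v_j,\qquad\sum_{j=0}^Nv_j=m\ln4, \tag{9}$$

and $v_j\le2m(s_{j+1}-s_j)$. For $1\le j\le N$, also define

$$A_j=\max_{1\le h\le j}k_h\ln\frac{s_j}{s_h},\qquad D_j=k_j\ln\frac{k_j}{ms_j}+(m-k_j)\ln\frac{m-k_j}{m(1-s_j)},$$

and set $A_{-1}=A_0=D_0=0$. Clearly $A_j\ge0$. The quantity $D_j/m$ is a binary relative entropy, so $D_j\ge0$. We also use the standard bound $D_j\ge(ms_j-k_j)^2/(2ms_j)$, valid when $k_j\le ms_j$.

For $j\ge2$, take $h_2=k_{j-1}$ in (3), and take $h_1=k_h$ for an index $h$ attaining $A_{j-1}$. For $j\le1$, take $h_1=h_2=0$. The bracket in (3) then equals $k_j\ln(1/s_j)+x_{j-1}+A_{j-1}$. Consequently

$$G_j\ge(D_j+A_{j-1})+x_{j-1}+y_j\quad(j<N),\qquad G_N\ge x_{N-1}+x_N. \tag{10}$$

**Step 3: locating the weak links.** Call $j<N$ *weak* if $D_j+A_{j-1}<\gamma$. A weak index with $s_j>8\gamma/m$ satisfies $k_j\ge ms_j/2$, since otherwise $D_j\ge ms_j/8>\gamma$.

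If such indices exist, let $p$ be the first and $q$ the last. If $q>p$, then

$$\gamma>A_{q-1}\ge k_p\ln\frac{s_{q-1}}{s_p},\qquad\text{so}\qquad\ln\frac{s_{q-1}}{s_p}\le\frac{2\gamma}{ms_p}\le\frac14 .$$

Since $e^z-1\le\frac32z$ on $[0,\frac14]$, it follows that $s_{q-1}-s_p\le3\gamma/m$. Let

$$Q=\{j:0\le j\le N,\ s_{j+1}\le8\gamma/m\}\cup\{j:p\le j\le q-2\},$$

omitting the second set if $p$ and $q$ do not exist. The intervals $[s_j,s_{j+1}]$ with $j\in Q$ have total length at most $11\gamma/m$. Hence $\sum_{j\in Q}v_j\le22\gamma$.

**Step 4: summation.** Let $x'_j=y'_j=0$ for $j\in Q$, and let $x'_j=x_j$ and $y'_j=y_j$ otherwise. Put $e_j=x'_{j-1}+y'_j$ for $j<N$, and $e_N=x'_{N-1}+x'_N$. By (9),

$$\sum_{j=0}^Ne_j\ge\sum_{j\notin Q}v_j\ge m\ln4-22\gamma .$$

By (10), $(G_j-\gamma)^+\ge e_j-\gamma$ for every $j$. The stronger bound $(G_j-\gamma)^+\ge e_j$ holds if $e_j=0$, or if $j<N$ is not weak.

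By the definition of $Q$, a weak index can have $e_j>0$ only if it is $p$, $q-1$, $q$, or the last index with $s_j\le8\gamma/m$. Including $j=N$, we lose $\gamma$ at no more than five indices. This proves (8), and (2) completes the proof. ∎
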